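# SPURIOUS CYCLES OF THE BACKWARD-BACKWARD ALGORITHM IN UNIFORMLY CONVEX METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** In this paper, we ask how badly the backward-backward algorithm can stall when its two convex functions have a common minimizer $z$. Suppose that the space is complete, 2-uniformly convex with parameter $c$ and 2-uniformly smooth with parameter $s$, and that geodesics extend through the ball of radius $L$ about $z$. We prove that the two points of a cycle at distance $R\le L/10$ from $z$ are at most $2(s-c)R^2/L$ apart. If $s-c\le 1/100$, they are at most $C(s-c)^3R^3/L^2$ apart, where $C$ is an absolute constant. This cubic bound is attained, up to the constant, in smooth discs arbitrarily close to the Euclidean one, and the Halpern-type algorithm also fails in these discs. Further examples show that the best exponent of $R$ drops to two without the restriction on $s-c$, and to one without smoothness.

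*Key words and phrases.* Backward-backward algorithm; alternating projections; $p$-uniformly convex spaces; uniform smoothness; resolvent.

*2020 Mathematics Subject Classification.* 47H09; 47J25; 53C23; 53C60; 90C25.

## 1. INTRODUCTION

Let $(X,d)$ be a geodesic space and let $f,g:X\to(-\infty,\infty]$ be proper, convex and lower semicontinuous. A standard way to look for a common minimizer of $f$ and $g$ is to apply their resolvents in turn. This gives the Backward-Backward Algorithm (BBA)

$$y_n=J^g_\mu x_n,\qquad x_{n+1}=J^f_\mu y_n,\qquad n\ge1. \tag{1.1}$$

For indicator functions of convex sets, (1.1) is the method of alternating projections. Its convergence is well understood in Hilbert spaces [4] and in Hadamard spaces [2, 3].

Following Naor and Silberman [13], a geodesic space is called *$p$-uniformly convex with parameter $c>0$*, where $1<p<\infty$, if

$$d(v,(1-t)x\oplus ty)^p\le(1-t)d(v,x)^p+t\,d(v,y)^p-\frac c2t(1-t)d(x,y)^p \tag{1.2}$$

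for all $v,x,y\in X$ and $t\in[0,1]$. Resolvents in these spaces were studied by Kuwae [10] and by Choi and Ji [7]. We use the form

$$J^f_\mu x=\operatorname*{argmin}_{v\in X}\Big(f(v)+\frac1{p\mu^{p-1}}d(v,x)^p\Big), \tag{1.3}$$

which is well defined when $X$ is complete [9, Proposition 2.7]. Izuchukwu, Ugwunnadi, Mewomo, Khan and Abbas [9] considered the BBA in this setting, together with Halpern-type algorithms such as

$$x_{n+1}=\alpha_nu\oplus(1-\alpha_n)J^f_{\mu_n}J^g_{\mu_n}x_n. \tag{1.4}$$

Their treatment of (1.4) rests on the following fact, which we quote for two functions. Here $F(T)$ is the fixed point set of $T$.

**Theorem 1.1.** [9, Lemmas 3.8 and 3.14] *Let $X$ be a complete $p$-uniformly convex metric space with parameter $c\ge2$. If $f$ and $g$ have a common minimizer, then*

$$F(J^f_\mu\circ J^g_\mu)=\operatorname{argmin}f\cap\operatorname{argmin}g. \tag{1.5}$$

Taking $v=x$ in (1.2) shows that $c\le2$ unless $X$ is a point. So Theorem 1.1 concerns the extreme value of the parameter, which for $p=2$ means that $X$ is CAT(0). We ask what remains of (1.5) when $c<2$.

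Call $(x,y)$ a *cycle* if $y=J^g_\mu x$ and $x=J^f_\mu y$, and call $d(x,y)$ its *gap*. A cycle is *spurious* if its gap is positive although $f$ and $g$ have a common minimizer. Equality (1.5) says that there are no spurious cycles. Our question is how large the gap of a spurious cycle can be.

Spurious cycles do not occur in CAT($\kappa$) spaces of small diameter (see [1] for projections). Nor do they occur in Banach spaces with a differentiable norm. There a cycle is a coordinatewise minimizer of a convex function with a differentiable coupling term, and hence a global minimizer. Coordinate minimization can stall at a point of nondifferentiability (see [16]), so a norm with corners gives easy counterexamples. For general $p$-uniformly convex spaces, Bërdëllima, Lauster and Luke [5] and Lauster and Luke [11] developed a convergence theory based on exact or approximate firm nonexpansiveness and on metric subregularity.

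These facts suggest that smoothness might restore (1.5). Following Ohta [15], with the constant normalized as in (1.2), we call $X$ *2-uniformly smooth with parameter $s$* if

$$d(v,(1-t)x\oplus ty)^2\ge(1-t)d(v,x)^2+t\,d(v,y)^2-\frac s2t(1-t)d(x,y)^2 \tag{1.6}$$

for all $v,x,y\in X$ and $t\in[0,1]$. We show that smoothness does not restore (1.5), however close $c$ and $s$ are to 2, and we find the exact order of the failure.

Let $z$ be a common minimizer, let $(x,y)$ be a cycle, and put $R=d(x,z)$. Our estimates for complete spaces are listed below. In the last two rows, geodesics are assumed to extend through the ball of radius $L\ge10R$ about $z$ (Definition 2.1).

| Hypotheses on $X$ | Bound on the gap | Exponent of $R$ attained in |
|---|---|---|
| (1.2) | $(1-c/2)^{1/p}R$ | a normed plane ($p=2$) |
| (1.2) with $p=2$, and (1.6) | $2(s-c)R^2/L$ | smooth three-dimensional balls ($c=1/7$, $s=27$) |
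| the same, with $s-c\le1/100$ | $C(s-c)^3R^3/L^2$ | smooth discs ($c=2-\varepsilon$, $s=2+\varepsilon$) |

The first row follows quickly from the inequalities in [9]. The last row is the main result. Its constant is absolute, and the exponent of $s-c$ is also optimal. We do not determine the best dependence on $c$ and $s$ in the first two rows, or the best value of the threshold $1/100$.

As a consequence of the cubic bound, alternating projections in these spaces approach the solution set locally under a Hölder error bound of any order below three, given suitable compactness (Corollary 3.10). On the negative side, our discs contain a large convex set which misses the solution and from which neither (1.1) nor (1.4) can escape.

The examples use the description of Finsler metrics by enveloping functions, due to Burago and Ivanov [6]. Ivanov and Lytchak [8] showed that Finsler distances are rarely jointly convex. That alone does not produce spurious cycles, as small spherical caps show.

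Section 2 develops first variation formulas and reduces the question to one about triangles. Section 3 proves the three estimates and applies them to the BBA. Section 4 contains the examples.

## 2. PRELIMINARIES

### 2.1. Geometry of uniformly convex and uniformly smooth spaces

In this subsection $X$ satisfies (1.2) with $p=2$, and (1.6), where $0<c\le2\le s$. Such a space is uniquely geodesic [14], and its balls are convex. We write $[u,v]$ for the geodesic segment and $\mathbb B(u,r)$ for the open ball, and we put

$$\varepsilon=\frac{s-c}2,\qquad D(u,v)=D_u(v)=\tfrac12d(u,v)^2.$$

**Definition 2.1.** A point $z$ has *depth $L$* if every geodesic segment in $\mathbb B(z,L)$ is contained in a geodesic segment whose two endpoints are at distance $L$ from $z$.

In that case a segment in $\mathbb B(z,L)$ can be prolonged past any of its points $u$, in either direction, by the length $L-d(z,u)$.

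**Definition 2.2.** A function $E:X\to\mathbb R$ belongs to $\mathcal Q(k,\delta)$ if, along every unit speed geodesic $\gamma$, the function $E\circ\gamma$ has a Lipschitz derivative and $|(E\circ\gamma)''-k|\le\delta$ almost everywhere. It is *stationary at $u$* if $(E\circ\gamma)'(0)=0$ for every geodesic $\gamma$ starting at $u$.

Inequalities (1.2) and (1.6) say that $c/2\le(D_v\circ\gamma)''\le s/2$. Hence every convex combination of functions $D_v$ lies in $\mathcal Q(1,\varepsilon)$. The difference of two such combinations lies in $\mathcal Q(0,\varepsilon)$.

**Lemma 2.3.** *Let $z$ have depth $L$, let $u\in\mathbb B(z,L)$ and let $E\in\mathcal Q(k,\delta)$.*

(i) *If $u$ minimizes $E$, then $E$ is stationary at $u$.*

(ii) *If $E$ is stationary at $u$, then $|E(w)-E(u)-kD(u,w)|\le\delta D(u,w)$ for all $w\in X$.*

(iii) *If $k=0$, $E$ is stationary at $u$ and $d(z,u)+2\rho<L$, then $E$ is $3\delta\rho$-Lipschitz on $\mathbb B(u,\rho)$.*

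*Proof.* A short initial piece of a geodesic from $u$ can be prolonged backwards, which gives (i). Part (ii) is Taylor's formula.

For (iii), let $\gamma$ be a unit speed geodesic in $\mathbb B(u,\rho)$, with any one of its points taken as $\gamma(0)$. Prolong it so that it is defined on $[0,\rho]$. By (ii) and Taylor's formula,

$$\rho|(E\circ\gamma)'(0)|\le|E(\gamma(\rho))-E(u)|+|E(\gamma(0))-E(u)|+\tfrac12\delta\rho^2\le3\delta\rho^2.\qquad\square$$

**Lemma 2.4** (First variation). *Let $u,v\in X$, $0<t<1$ and $w=(1-t)u\oplus tv$.*

(i) *We have $(1-t)D_u+tD_v\ge t(1-t)D(u,v)+\frac c2D_w$, with equality at $w$.*

*Suppose in addition that $z$ has depth $L$ and $u\in\mathbb B(z,L)$. Then:*

(ii) *$D_w-tD_v$ is stationary at $u$;*

(iii) *$d\big(w,(1-t)u'\oplus tv\big)^2\le\frac sc\,d(u,u')^2$ for every $u'\in X$.*

*Proof.* By the triangle inequality and the inequality $(1-t)a^2+tb^2\ge t(1-t)(a+b)^2$, the function $(1-t)D_u+tD_v$ attains its minimum $t(1-t)D(u,v)$ at $w$. Its second derivative along geodesics is at least $c/2$. This proves (i).

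Now put $w'=(1-t)u'\oplus tv$ and

$$E(u')=(1-t)D_w(u')+tD(v,w)-t(1-t)D_v(u').$$

By (i), $E(u')\ge\frac c2D(w,w')$ and $E(u)=0$. So $E$ is stationary at $u$, which is (ii). The second derivative of $E$ along geodesics is at most $s/2$. Therefore $E(u')\le\frac s2D(u,u')$, and (iii) follows. $\square$

### 2.2. Basic properties of cycles

**Lemma 2.5.** *Let $X$ be a complete $p$-uniformly convex metric space.*

(i) *If $(x,y)$ is a cycle and $z$ is a common minimizer of $f$ and $g$, then*

$$d(x,y)=d(y,[x,z])=d(x,[y,z]). \tag{2.1}$$

(ii) *Conversely, if (2.1) holds, then $(x,y)$ is a cycle for the indicator functions of $[x,z]$ and $[y,z]$.*

(iii) *The pair $(x,x)$ is a cycle if and only if $x$ minimizes both $f$ and $g$.*

*Proof.* For $w\in[x,z]$, convexity gives $f(w)\le f(x)$. Since $x=J^f_\mu y$, it follows that $d(y,x)\le d(y,w)$. The same argument applies to $g$, and (i) follows.

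Part (ii) holds because the resolvent of an indicator function is the metric projection.

If $x=J^f_\mu x$, then comparison with $(1-t)x\oplus tw$ gives $f(x)\le f(w)+t^{p-1}d(x,w)^p/(p\mu^{p-1})$. Letting $t\to0$, we see that $x$ minimizes $f$. The converse is immediate, which proves (iii). $\square$

**Remark 2.6.** Condition (2.1) describes a triangle whose base is perpendicular to both of its other sides. The estimates for the gap use only this condition. They therefore do not depend on the step size or on the exponent in (1.3).

## 3. ERROR ANALYSIS

Throughout this section, $z$ is a common minimizer of $f$ and $g$, the pair $(x,y)$ is a cycle, and

$$R=d(x,z),\qquad\Delta=d(x,y).$$

By (2.1), $\Delta\le R$. The letter $C$ denotes absolute constants, which may change from line to line.

### 3.1. The linear and quadratic estimates

**Proposition 3.1.** *If $X$ is complete and $p$-uniformly convex with parameter $c\le2$, then $\Delta^p\le(1-c/2)R^p$.*

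*Proof.* We argue as in [9, (2.3)]. By (2.1) and (1.2),

$$\Delta^p\le(1-t)\Delta^p+t\,d(y,z)^p-\tfrac c2t(1-t)R^p.$$

Dividing by $t$ and letting $t\to0$ gives $\Delta^p+\frac c2R^p\le d(y,z)^p$. In the same way, $\Delta^p+\frac c2d(y,z)^p\le R^p$. Hence $(1+c/2)\Delta^p\le(1-c^2/4)R^p$. $\square$

For the rest of Subsections 3.1 and 3.2 we make the following assumption.

**(H)** *$X$ is complete, 2-uniformly convex with parameter $c\le 2$ and 2-uniformly smooth with parameter $s\ge2$, and $z$ has depth $L\ge10R$.*

In the lemmas and proofs we assume $\Delta>0$ and rescale the metric so that $L=10$. Thus $0<\Delta\le R\le1$.

Prolong $[x,y]$ to a unit speed geodesic $\sigma:[-4,4]\to X$ with $\sigma(0)=x$ and $\sigma(\Delta)=y$. Define

$$\ell=\tfrac18\big(D_{\sigma(-4)}-D_{\sigma(4)}\big),\qquad V(u,v)=\frac d{dt}\Big|_{t=0}\ell\big((1-t)u\oplus tv\big).$$

In a Hilbert space, $\ell$ would be the affine coordinate along $\sigma$. In general, $\ell(\sigma(b))=b$, the function $\ell$ is 4-Lipschitz on $\mathbb B(z,10)$, and $\ell\in\mathcal Q(0,\varepsilon/8)$. In particular,

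$$\big|\ell((1-t)u\oplus tv)-\ell(u)-tV(u,v)\big|\le\tfrac\varepsilon8t^2D(u,v),\qquad0\le t\le1. \tag{3.1}$$

**Lemma 3.2.** *The function $D_y+\Delta\ell$ is stationary at $x$, and $D_x-\Delta\ell$ is stationary at $y$. Consequently,*

$$V(x,z)\le0\le V(y,z). \tag{3.2}$$

*Proof.* Write $D_\pm=D_{\sigma(\pm4)}$. For $|b|<4$,

$$D_++(4-b)\ell=D_--(4+b)\ell=\tfrac{4-b}8D_-+\tfrac{4+b}8D_+.$$

By Lemmas 2.4(i) and 2.3(i), this function is stationary at $\sigma(b)$. By Lemma 2.4(ii), $D_y-\frac\Delta4D_+$ is stationary at $x$, and $D_x-\frac\Delta{4+\Delta}D_-$ is stationary at $y$. Taking $b=0$ and $b=\Delta$ gives the first assertion.

By (2.1), the derivative of $D_y$ at $x$ towards $z$ is nonnegative. So is the derivative of $D_x$ at $y$ towards $z$. This gives (3.2). $\square$

**Theorem 3.3.** *Under* (H), *we have $\Delta\le2(s-c)R^2/L$.*

*Proof.* Use (3.1) with $t=1$, then (3.2) and $d(y,z)\le2R$:

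$$\Delta=\ell(y)-\ell(x)\le V(x,z)-V(y,z)+\tfrac\varepsilon8\big(D(x,z)+D(y,z)\big)\le\tfrac5{16}\varepsilon R^2.$$

Undoing the rescaling gives $\Delta\le\frac{25}{16}(s-c)R^2/L$. $\square$

### 3.2. The cubic estimate

We now assume also that $s-c\le1/100$, so $\varepsilon\le1/200$. Prolong $[x,z]$ past $z$ to a point $v$ with $d(x,v)=2$. Then

$$z=(1-\tau)x\oplus\tau v,\qquad\tau=R/2\le1/2.$$

The proof compares two effects. First, up to a Euclidean term, the $\ell$-component of the direction from $\sigma(b)$ to $v$ changes by only $O(\varepsilon b^{2/3})$ as we move along $\sigma$. Second, aiming from $y$ at $z$ instead of $v$ changes that component by a definite amount.

For the first effect we perturb a Moreau envelope. Given $u\in\sigma([0,2])$, $0<t\le1/10$ and $|\lambda|\le1/10$, put

$$\Phi_{u,\lambda}=(1-t)D_u+t(D_v+\lambda\ell),\qquad M(u,\lambda)=\min_X\Phi_{u,\lambda},\qquad u_t=(1-t)u\oplus tv.$$

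The function $D_v+\lambda\ell$ is continuous and convex. The minimum is attained at its resolvent with step $t/(1-t)$, evaluated at $u$. We denote this point by $P(u,\lambda)$. Note that $d(u,v)\le4$ and $d(z,u_t)\le3$.

For a function $\phi$ on $\sigma([0,2])$ and $0<h\le1$, we write

$$[\phi]_h=\phi(\sigma(0))-2\phi(\sigma(h))+\phi(\sigma(2h)).$$

**Lemma 3.4.** *For $u,t,\lambda,h$ as above,*

$$|M(u,\lambda)-M(u,-\lambda)-2t\lambda\,\ell(u_t)|\le50\varepsilon t^2\lambda^2, \tag{3.3}$$

$$\big|[M(\cdot,\lambda)]_h-t(1-t)h^2\big|\le33\varepsilon th^2. \tag{3.4}$$

*Proof.* Let $P=P(u,\lambda)$ and $\rho=d(u_t,P)$. Suppose $\rho>0$, and consider the derivative of $\Phi_{u,\lambda}$ along the unit speed geodesic from $u_t$ to $P$. It starts at no less than $-4t|\lambda|$, because $u_t$ minimizes $\Phi_{u,0}$. It increases at rate at least $1-2\varepsilon$, and it is nonpositive at $P$. Hence, in all cases,

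$$\rho\le5t|\lambda|,\qquad d(u,P)\le5t. \tag{3.5}$$

By the depth assumption there is a point $P^*$ such that $u_t$ is the midpoint of $[P,P^*]$. Lemma 2.3(ii) gives $\Phi_{u,0}(P^*)\le\Phi_{u,0}(P)+\varepsilon\rho^2$. Also $|\ell(P)+\ell(P^*)-2\ell(u_t)|\le\varepsilon\rho^2/8$. Therefore

$$M(u,-\lambda)\le\Phi_{u,0}(P^*)-t\lambda\ell(P^*)\le M(u,\lambda)-2t\lambda\ell(u_t)+2\varepsilon\rho^2.$$

Using (3.5), and repeating the argument with $-\lambda$, we obtain (3.3).

To prove (3.4), let $u^j=\sigma(jh)$ for $j=0,1,2$, and now let $P=P(u^1,\lambda)$. By (3.5) and the depth assumption, there is a point $v'$ with $P=(1-t)u^1\oplus tv'$. Set

$$E=D_v+\lambda\ell-D_{v'}\in\mathcal Q(0,2\varepsilon).$$

Then

$$\Phi_{u^j,\lambda}=(1-t)D_{u^j}+tD_{v'}+tE. \tag{3.6}$$

Both $\Phi_{u^1,\lambda}$ and $(1-t)D_{u^1}+tD_{v'}$ are minimized at $P$. So $E$ is stationary at $P$.

Put $q_j=(1-t)u^j\oplus tv'$. By Lemma 2.4(iii), $d(P,q_j)\le2h$. Hence, for every $w\in X$,

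$$|E(w)-E(P)|\le2\varepsilon D(P,w)\le8\varepsilon h^2+4\varepsilon D(q_j,w).$$

We bound the minimum of (3.6) from above by evaluating at $q_j$. We bound it from below by Lemma 2.4(i), noting that $4\varepsilon t\le c/2$. The result is

$$\big|M(u^j,\lambda)-t(1-t)D(u^j,v')-tE(P)\big|\le8\varepsilon th^2.$$

Since $|[D_{v'}]_h-h^2|\le\varepsilon h^2$, taking second differences gives (3.4). $\square$

**Lemma 3.5** (Hölder continuity of directions). *For $0<b\le1$,*

$$|V(\sigma(b),v)-V(x,v)+b|\le C\varepsilon b^{2/3}.$$

*Proof.* Let $\phi(u)=\ell(u_t)$ and $\lambda>0$. Take second differences in (3.3) and apply (3.4) with $\lambda$ and with $-\lambda$. The terms $t(1-t)h^2$ cancel, leaving

$$2t\lambda\,|[\phi]_h|\le66\varepsilon th^2+200\varepsilon t^2\lambda^2.$$

Now $[\ell]_h=0$, and (3.1) gives $|\phi(u)-\ell(u)-tV(u,v)|\le\varepsilon t^2$. Thus

$$|[V(\cdot,v)]_h|\le\varepsilon\Big(\frac{33h^2}{t\lambda}+100\lambda+4t\Big).$$

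Choose $t=\lambda=h^{2/3}/10$, and put $W(b)=V(\sigma(b),v)-V(x,v)+b$. Since $W(0)=0$, we get

$$\Big|\frac{W(h)}h-\frac{W(2h)}{2h}\Big|\le C\varepsilon h^{-1/3},\qquad0<h\le1. \tag{3.7}$$

Moreover, (3.1) with $t=1$ gives $|W|\le2\varepsilon$ on $[0,2]$.

We finish with Marchaud's dyadic summation [12]. Let $k$ be the first integer with $2^kb>1$. Adding (3.7) for $h=b,2b,\dots,2^{k-1}b$ gives $|W(b)|/b\le2\varepsilon+C\varepsilon b^{-1/3}$, as required. $\square$

**Lemma 3.6** (Change of target). *We have $V(y,z)\le\tau V(y,v)-\Delta/10$.*

*Proof.* Put $\lambda=(1-\tau)\Delta\ge\Delta/2$ and

$$E_1=D_z-\tau D_v-(1-\tau)D_x,\qquad E_2=D_x-D_y-\Delta\ell,\qquad E=E_1+(1-\tau)E_2.$$

The function $E_1\in\mathcal Q(0,\varepsilon)$ is stationary at $x$ by Lemma 2.4(ii). The function $E_2\in\mathcal Q(0,2\varepsilon)$ is stationary at $y$ by Lemma 3.2. Apply Lemma 2.3(iii) on $\mathbb B(x,2\Delta)$ and $\mathbb B(y,\Delta)$ respectively. It shows that the Lipschitz constant of $E$ on $\mathbb B(y,\Delta)$ is at most $12\varepsilon\Delta\le\lambda/8$.

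For small $t>0$, consider

$$\Phi_1=(1-t)D_y+tD_z,\qquad\Phi_2=(1-t\tau)D_y+t\tau D_v.$$

Then $\Phi_1=\Phi_2+t\lambda\ell+tE$. The minimizers of $\Phi_1$ and $\Phi_2$ are

$$w_1=(1-t)y\oplus tz,\qquad w_2=(1-t\tau)y\oplus t\tau v.$$

Let $w\in[w_2,x]$ be at distance $t\lambda$ from $w_2$. For small $t$, the points $w,w_1,w_2$ lie in $\mathbb B(y,\Delta)$.

The mean slope of $\ell$ from $w_2$ to $x$ tends to $-1$ as $t\to0$, and the slope varies by at most $\varepsilon d(w_2,x)/8$ on that segment. Hence $\ell(w)-\ell(w_2)\le-\frac9{10}t\lambda$ for small $t$. By Lemma 2.3(ii) applied to $\Phi_2$,

$$\Phi_1(w)-\Phi_1(w_2)\le\Big(\frac{1+\varepsilon}2-\frac9{10}+\frac18\Big)t^2\lambda^2\le-\frac14t^2\lambda^2.$$

On the other hand, with $\rho=d(w_1,w_2)$,

$$\begin{aligned}\Phi_1(w_1)-\Phi_1(w_2)&\ge\tfrac14\rho^2-\tfrac18t\lambda\rho+t\lambda\big(\ell(w_1)-\ell(w_2)\big)\\&\ge-\tfrac1{64}t^2\lambda^2+t\lambda\big(\ell(w_1)-\ell(w_2)\big).\end{aligned}$$

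Since $\Phi_1(w_1)\le\Phi_1(w)$, we conclude that $\ell(w_1)-\ell(w_2)\le-t\lambda/5\le-t\Delta/10$. Divide by $t$ and let $t\to0$. $\square$

**Theorem 3.7.** *There is an absolute constant $C$ with the following property. Let $X$ be complete, 2-uniformly convex with parameter $c$ and 2-uniformly smooth with parameter $s$, where $c\le2\le s$ and $s-c\le1/100$. Let $f,g$ be proper, convex and lower semicontinuous, with a common minimizer $z$ of depth $L$. Then every cycle $(x,y)$ with $d(x,z)\le L/10$ satisfies*

$$d(x,y)\le C\,(s-c)^3\,\frac{d(x,z)^3}{L^2}.$$

*Proof.* By (3.2), $\tau V(x,v)=V(x,z)\le0$. Lemma 3.5 with $b=\Delta$ therefore gives $V(y,v)\le C\varepsilon\Delta^{2/3}$. By (3.2) and Lemma 3.6,

$$0\le V(y,z)\le C\varepsilon R\,\Delta^{2/3}-\Delta/10.$$

Hence $\Delta\le C\varepsilon^3R^3$. Undoing the rescaling completes the proof. $\square$

### 3.3. Consequences for the backward-backward algorithm

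In this subsection $X$ is complete, 2-uniformly convex and 2-uniformly smooth, and $p=2$ in (1.3).

**Corollary 3.8.** *If every geodesic segment of $X$ extends to a geodesic line, then (1.5) holds whenever $f$ and $g$ have a common minimizer, for all values of $c$ and $s$.*

*Proof.* Let $L\to\infty$ in Theorem 3.3 and use Lemma 2.5(iii). $\square$

**Proposition 3.9.** *Suppose that $f$ and $g$ have a common minimizer. Then every cluster point $(x,y)$ of the sequence $\{(x_n,y_n)\}$ in (1.1) is a cycle. In particular, Theorems 3.3 and 3.7 apply to it under their respective hypotheses.*

*Proof.* The function $\Psi(x,y)=f(x)+g(y)+D(x,y)/\mu$ is bounded below. For $n\ge2$, the definition of the resolvents and (1.2) give

$$\Psi(x_{n+1},y_{n+1})\le\Psi(x_{n+1},y_n)\le\Psi(x_n,y_n)-\frac c{2\mu}D(x_n,x_{n+1}).$$

Thus $d(x_n,x_{n+1})\to0$. For every $w\in X$ we have

$$f(x_{n+1})+D(x_{n+1},y_n)/\mu\le f(w)+D(w,y_n)/\mu.$$

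Passing to the limit along a subsequence and using lower semicontinuity, we get $x=J^f_\mu y$. In the same way, $y=J^g_\mu x$. $\square$

**Corollary 3.10.** *Suppose that closed balls of $X$ are compact. Let $A,B$ be closed convex sets such that $S=A\cap B$ is nonempty and bounded, and every point of $S$ has depth $L$. Assume that, for some $\kappa>0$ and $\alpha\ge1$,*

$$d(u,S)^\alpha\le\kappa\,d(u,B)\qquad\text{for all }u\in A.$$

*Assume also that either $\alpha<2$, or $\alpha<3$ and $s-c\le1/100$. Then the alternating projections $x_{n+1}=P_AP_Bx_n$ satisfy $d(x_n,S)\to0$ whenever $x_1\in A$ is close enough to $S$.*

*Proof.* The sequence $d(x_n,B)$ is nonincreasing, so $d(x_n,S)^\alpha\le\kappa d(x_1,S)$ for all $n$. In particular, the iterates are bounded.

Let $(x,y)$ be a cluster point of $(x_n,P_Bx_n)$, and let $z\in S$ be nearest to $x$. Then $R=d(x,z)$ is as small as we wish if $x_1$ is close enough to $S$. We have $R^\alpha\le\kappa d(x,y)$. By Proposition 3.9, the right side is $O(R^2)$ in the first case and $O(R^3)$ in the second. For small $R$ this forces $R=0$. $\square$

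## 4. EXAMPLES

In this section $|\cdot|$ and $\langle\cdot,\cdot\rangle$ are Euclidean. We begin with the familiar obstruction caused by a corner.

**Example 4.1.** Let $0<c<2$, $\delta=(2-c)/(2c)$, and equip $\mathbb R^2$ with the norm

$$\|u\|^2=|u|^2+\delta(|u_1|+|u_2|)^2.$$

Since $\|u\|^2\le(1+2\delta)|u|^2$, inequality (1.2) holds with $p=2$ and parameter $c$. Put $k=\delta/(1+\delta)$, $z=0$, $x=(1,0)$ and $y=(1,k)$.

Clearly $x$ is the point of $[x,z]$ nearest to $y$. The right derivative of $\|(1-t)y-x\|^2$ at $t=0$ is $-2k^2+2\delta k(1-k)=0$. So (2.1) holds, and

$$d(x,y)=\frac{2-c}{2+c}\,d(x,z).$$

The configuration can be dilated, and $z$ has every depth. Thus the exponent one in Proposition 3.1 cannot be improved.

### 4.1. Metrics defined by enveloping functions

The following construction is a quantitative form of the one in [6]. Let $n\in\{2,3\}$ and let $\mathbb S$ be the unit sphere of $\mathbb R^n$. Let $G:\mathbb R^n\times\mathbb S\to\mathbb R$ be smooth, with $G(u,-\theta)=-G(u,\theta)$. Put

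$$H(u,\theta)=\langle\theta,u\rangle+G(u,\theta),\qquad\Gamma_{u,w}(\theta)=H(w,\theta)-H(u,\theta),\qquad d(u,w)=\max_{\mathbb S}\Gamma_{u,w}.$$

We write $\partial$ for derivatives in the space variable and $\nabla$ for spherical derivatives in $\theta$. For $1/13\le a\le1\le b\le13$, consider the following conditions.

**(G1)** The derivatives $\partial G$, $\partial^2G$ and $\partial\nabla G$ have norm at most $\delta$.

**(G2)** If $\theta$ is a critical point of $\Gamma_{u,w}$ and $\langle\theta,w-u\rangle>0$, then the eigenvalues of $-\nabla^2\Gamma_{u,w}(\theta)/|w-u|$ lie in $[a,b]$.

**(G3)** If $\partial\nabla H(u,\theta)[\xi]=0$, then $|\partial^2\nabla G(u,\theta)[\xi,\xi]|\le\delta|\xi|^2$.

**Lemma 4.2.** *Assume* (G1)–(G3), *with $\delta$ below an absolute constant.*

(i) *The function $d$ is a metric, smooth off the diagonal, and $(1-\delta)|u-w|\le d(u,w)\le(1+\delta)|u-w|$. For $u\ne w$, the function $\Gamma_{u,w}$ has exactly one critical point $\theta(u,w)$ with $\langle\theta,w-u\rangle>0$. This point is the maximizer, and it lies within $2\delta$ of $(w-u)/|w-u|$.*

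(ii) *Each level set of $\nabla H(\cdot,\theta)$, parametrized by $H(\cdot,\theta)$, is a unit speed geodesic line with velocity $\theta+O(\delta)$. We call it a $\theta$-line.*

(iii) *For any $z$, the ball $X=\{u:d(z,u)\le1\}$ is compact, 2-uniformly convex with parameter $2/b-C\delta$ and 2-uniformly smooth with parameter $2/a+C\delta$. Its geodesics are segments of $\theta$-lines, and $z$ has depth 1.*

*Proof.* (i) Oddness of $G$ gives symmetry, the definition as a maximum gives the triangle inequality, and (G1) gives the comparison with $|u-w|$.

Let $\xi=w-u\neq0$, and let $\Pi_\theta$ be the orthogonal projection onto $\theta^\perp$. At a critical point, (G1) gives $|\Pi_\theta\xi|\le\delta|\xi|$. So all critical points lie in two caps of radius $2\delta$ about $\pm\xi/|\xi|$. By (G2) and oddness, they are nondegenerate local maxima in the first cap and nondegenerate local minima in the second.

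If $n=2$, two local maxima in the first arc would have a critical point of another kind between them. If $n=3$, the Euler characteristic of the sphere shows that there are exactly two critical points. So the maximizer is unique, and it is smooth in $(u,w)$ by the implicit function theorem.

(ii) The map

$$T_\theta(u)=H(u,\theta)\theta+\nabla H(u,\theta)=u+G(u,\theta)\theta+\nabla G(u,\theta)$$

has derivative within $2\delta$ of the identity. It is therefore a diffeomorphism of $\mathbb R^n$. The $\theta$-lines are the curves $\gamma(t)=T_\theta^{-1}(q+t\theta)$, and $\dot\gamma=\theta+O(\delta)$.

For $t<t'$, part (i) gives $\theta(\gamma(t),\gamma(t'))=\theta$. Hence $d(\gamma(t),\gamma(t'))=t'-t$. Conversely, any two distinct points $u,w$ lie on a $\theta(u,w)$-line.

(iii) Differentiating $T_\theta(\gamma(t))=q+t\theta$ twice and using (G1) and (G3), we find that $|\ddot\gamma|\le C\delta$ on every line.

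Fix $u$, and let $\varrho=d(u,\cdot)$. At $w\ne u$, with $\theta=\theta(u,w)$, implicit differentiation gives

$$\partial\varrho=\partial H(w,\theta)=\theta+O(\delta),\qquad\partial^2\varrho=\partial^2G+m^*\big(-\nabla^2\Gamma_{u,w}\big)^{-1}m, \tag{4.1}$$

where $m=\partial\nabla H(w,\theta)=\Pi_\theta+O(\delta)$. Along any line $\gamma$ that misses $u$, at points where $\varrho\le3$, we therefore have

$$\big(\tfrac12\varrho^2\circ\gamma\big)''=\langle\theta,\dot\gamma\rangle^2+|w-u|\,\big\langle(-\nabla^2\Gamma_{u,w})^{-1}\Pi_\theta\dot\gamma,\Pi_\theta\dot\gamma\big\rangle+O(\delta).$$

By (G2), this lies in $[1/b-C\delta,\,1/a+C\delta]$. Along a line through $u$, the second derivative equals 1.

Taking $u=z$ shows that the line segment between two points of $X$ stays in $X$. Inequalities (1.2) and (1.6) hold along these segments with the stated parameters.

There are no other geodesics in $X$. Indeed, the point at parameter $t$ on any geodesic from $u$ to $w$ minimizes $(1-t)D_u+tD_w$, and this function is strictly convex along the line segments. Finally, every line leaves $X$ in both directions, so $z$ has depth 1. $\square$

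We shall use the following consequence of (i). If $G(\cdot,\theta)\equiv0$ for all $\theta$ near the direction of $w-u$, then $d(u,w)=|u-w|$.

Fix a smooth even function $\chi:\mathbb R\to[0,1]$ which equals 1 on $[-1,1]$ and vanishes outside $(-2,2)$.

### 4.2. Sharpness of the cubic estimate

We place in the plane a small lens, inside which the geodesics from $z$ become parallel. The lens leaves distances in the transversal directions unchanged.

**Theorem 4.3.** *There is an absolute constant $c_0>0$ with the following property. For all $0<\varepsilon\le1/200$ and $0<R\le1/10$, there are a metric $d$ on $\mathbb R^2$ and a closed $d$-ball $X$ of radius 1, with centre $z$, such that:*

(i) *$d$ is smooth off the diagonal and within a factor $1\pm\varepsilon$ of the Euclidean metric;*

(ii) *$X$ is 2-uniformly convex with $c=2-\varepsilon$ and 2-uniformly smooth with $s=2+\varepsilon$, and $z$ has depth 1;*

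(iii) *there are geodesic segments $A,B$ with $A\cap B=\{z\}$ whose indicator functions have a cycle $(x,y)$ with*

$$d(x,z)=R,\qquad d(x,y)=c_0\varepsilon^3R^3;$$

(iv) *there is a closed convex set $K\subset X$, containing a ball of radius $1/4$, such that $d(z,K)\ge R$, $P_A(K)\subset K$ and $P_B(K)\subset K$.*

*Proof.* Let $\delta>0$ be small and put $r=\delta R$. Write $\theta=(\cos\alpha,\sin\alpha)$ and define

$$G(u,\theta)=\frac{u_1u_2\sin\alpha}R\,\chi\Big(\frac{u_1}{r^2}\Big)\chi\Big(\frac{u_2}{r^3}\Big)\chi\Big(\frac{\sin\alpha}{r^2}\Big).$$

Since $1/R=\delta/r$, for $i+j+k\le3$ we have

$$|\partial_1^i\partial_2^j\partial_\alpha^kG|\le C\delta\,r^{6-2i-3j-2k}. \tag{4.2}$$

This gives (G1) with $C\delta$ in place of $\delta$.

If $|\sin\alpha|>2r^2$, then (G2) and (G3) are immediate. Suppose that $|\sin\alpha|\le2r^2$. Let $\xi$ be either $w-u$, where $\theta$ is critical for $\Gamma_{u,w}$, or a vector as in (G3). In both cases (4.2) gives

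$$|\xi_2\cos\alpha-\xi_1\sin\alpha|\le C\delta\big(r^2|\xi_1|+r|\xi_2|\big).$$

Hence $|\xi_2|\le Cr^2|\xi|$. In the situation of (G2) it follows that

$$-\partial_\alpha^2\Gamma_{u,w}=\langle\theta,\xi\rangle+O\big(\delta|\xi_1|+\delta r^{-1}|\xi_2|\big)=(1+O(\delta))|\xi|.$$

In the situation of (G3) it follows that

$$|\partial^2\partial_\alpha G[\xi,\xi]|\le C\delta\big(\xi_1^2+r^{-1}|\xi_1\xi_2|+r^{-2}\xi_2^2\big)\le C\delta|\xi|^2.$$

So Lemma 4.2 applies with $a=1-C\delta$ and $b=1+C\delta$. Take $z=(-R,0)$ and $\delta=\varepsilon/C_1$, where $C_1$ is a large absolute constant. This proves (i) and (ii).

Next, $G(z,\cdot)=0$. For $|u_1|\le r^2$, $|u_2|\le r^3$ and $|\sin\alpha|<r^2$, we have the exact formula

$$\partial_\alpha\Gamma_{z,u}=(R+u_1)\Big(\frac{u_2\cos\alpha}R-\sin\alpha\Big). \tag{4.3}$$

Let $A$ be the part in $X$ of the line through $z$ with $\alpha=0$. This line is the horizontal axis. Let $B$ be the part in $X$ of the line through $z$ with $\tan\alpha=r^3/R=\delta r^2$. By (4.3), $B$ contains the horizontal segment $\{|u_1|\le r^2,\ u_2=r^3\}$. Distinct lines meet at most once, by Lemma 4.2(i), so $A\cap B=\{z\}$.

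Put $x=(0,0)$ and $y=(0,r^3)$. The metric is Euclidean for pairs near $(x,y)$. Hence $D_y$ has zero derivative along $A$ at $x$, and $D_x$ has zero derivative along $B$ at $y$. By convexity, $x=P_Ay$ and $y=P_Bx$. Moreover, $d(x,z)=R$ and $d(x,y)=r^3=C_1^{-3}\varepsilon^3R^3$. This proves (iii).

Finally, let $K=\{u\in X:u_1\ge0\}$. The vertical axis is a geodesic line, so uniqueness of geodesics shows that $K$ is convex. It contains the ball of radius $1/4$ about $(2/5,0)$. Since $H(u,(1,0))=u_1$, we have $d(z,K)\ge R$.

Let $u\in K$, let $w\in\{x,y\}$ with $w\ne u$, and put $\theta=\theta(u,w)$. By (4.1), the derivative of $d(u,\cdot)$ at $w$ in the direction $(1,0)$ is $\partial_1H(w,\theta)$. We claim that it is nonpositive.

- If $|\sin\alpha|>2r^2$, then $\theta$ is the direction of $w-u$, and the derivative equals $\theta_1\le0$.
- Otherwise $|\theta_1|>1/2$. Since $\theta$ is within $C\delta$ of the direction of $w-u$, we must have $\theta_1<-1/2$. The derivative $\theta_1+O(\delta)$ is then negative.

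The first coordinate increases along $A$ and $B$, and their tangents at $x$ and $y$ are horizontal. Since $D_u$ is strictly convex along each of them, its minimizers $P_Au$ and $P_Bu$ lie in $K$. $\square$

**Corollary 4.4.** *In the spaces of Theorem 4.3, let $f$ and $g$ be the indicator functions of $A$ and $B$. Then (1.5) fails. If $u,x_1\in K$, then for all step sizes and all $\alpha_n\in[0,1]$, the sequences (1.1) and (1.4) stay at distance at least $R$ from the unique common minimizer.*

*Proof.* The set $K$ is closed under both resolvents and under geodesic convex combinations. $\square$

The same proof applies to every iteration built from these operations and from points of $K$.

### 4.3. Sharpness of the quadratic exponent

Our last example shows that some restriction on $s-c$ is needed in Theorem 3.7.

**Theorem 4.5.** *There is an absolute constant $c_1>0$ with the following property. For every $0<R\le1/10$, there are a metric on $\mathbb R^3$, smooth off the diagonal, and a closed ball $X$ of this metric which is 2-uniformly convex with $c=1/7$ and 2-uniformly smooth with $s=27$. Its centre $z$ has depth 1, and two geodesic segments from $z$ have a cycle $(x,y)$ with*

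$$R/2\le d(x,z)\le R,\qquad d(x,y)\ge c_1R^2.$$

*Proof.* For $t\in\mathbb R$ and $\zeta\in\mathbb R^2$, let

$$\psi(t,\zeta)=\Big(3\zeta_1\zeta_2\cos t+\frac92\zeta_2^2\Big)\chi\Big(\frac{\log(1+|\zeta|^2)}N\Big).$$

Up to a uniform error $O(1/N)$, the matrix $I+\partial_\zeta^2\psi$ is a convex combination of $I$ and

$$\begin{pmatrix}1&3\cos t\\3\cos t&10\end{pmatrix}.$$

The latter matrix has trace 11 and determinant at least 1. We can therefore fix $N\ge1$ so that the eigenvalues of $I+\partial^2_\zeta\psi$ lie in $[1/12,12]$.

Put $\rho=R/3$ and $\eta=\delta\rho$, where $\delta$ is a small absolute constant. Write $u=(u_1,u')$ and $\theta=(\theta_1,\theta')$, and define

$$G(u,\theta)=-\operatorname{sgn}(\theta_1)\,\eta^2\int_0^{u_1}\psi(t/\rho,\theta'/\eta)\,dt.$$

This function vanishes unless $|\theta'|\le C\eta$. It is smooth, and it is odd in $\theta$. Direct differentiation gives

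$$|\partial G|\le C\eta^2,\quad|\partial^2G|\le C\eta^2/\rho,\quad|\partial\nabla G|\le C\eta,\quad|\partial^2\nabla G|\le C\eta/\rho.$$

Thus (G1) and (G3) hold with $C\delta$ in place of $\delta$.

For (G2), it suffices by symmetry to consider $\theta_1>0$ and $|\theta'|\le C\eta$. At such a critical point, $w_1-u_1=(1+O(\delta))|w-u|$. In the chart $\theta'$, which is isometric up to a factor $1+O(\eta^2)$,

$$-\partial_{\theta'}^2\Gamma_{u,w}=\int_{u_1}^{w_1}\big(I+\partial_\zeta^2\psi(t/\rho,\theta'/\eta)+O(\eta^2)\big)\,dt.$$

So (G2) holds with $a=1/13$ and $b=13$. For small $\delta$, Lemma 4.2 with $z=0$ gives the stated parameters and depth.

The line through $z$ with $\theta=(1,0,0)$ is the first coordinate axis, on which $d$ is Euclidean. Solving $\partial_{\theta'}H=0$, we find that the line through $z$ with $\theta'=(\eta,0)$ and $\theta_1>0$ is

$$u_1=\rho t,\qquad u'(t)=\eta\rho\,(t/\theta_1,\ 3\sin t).$$

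The derivative of $|u'(t)|^2$ has the sign of $2t/\theta_1^2+9\sin2t$. This is positive at $\pi/2$ and negative at $3\pi/4$. So it vanishes at some $t_0$ between these values.

Put $x=(\rho t_0,0)$ and $y=(\rho t_0,u'(t_0))$. The vector $y-x$ is orthogonal to the first line at $x$ and to the second at $y$. The metric is Euclidean for pairs near $(x,y)$. Hence (2.1) holds by convexity, and Lemma 2.5(ii) gives the cycle. Finally,

$$d(x,z)=\rho t_0\in[R/2,R],\qquad d(x,y)\ge\eta\rho t_0\ge\delta R^2/6.\qquad\square$$
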